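# One Control Event Makes the One-dimensional Two-phase Stefan Problem Observable from Its Interface

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether the interface position determines the temperature in the one-dimensional two-phase Stefan problem with known material constants. The boundary input is piecewise analytic, as it is under a *Zero-Order-Hold*, and the heat fluxes at both ends contain unknown real-analytic disturbances. It is shown that the interface record over an open time interval determines the temperature of both phases and both disturbances if and only if the interval contains an *event*, that is, a time at which the input is not analytic. Under a priori bounds, the disturbances and the temperature following the event depend Hölder continuously on the record. The proof compares the actual interface with the one that would have formed without the event. The result is then used to design a periodic event-triggered controller from exact position measurements alone. For constant disturbances of suitable sign, a known bound on the data, and admissible initial and target energies, the observer converges at any prescribed exponential rate, the model validity conditions hold, and the plant converges exponentially to the setpoint.

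## 1. Introduction

Stefan problems model melting and solidification in casting, crystal growth and thermal energy storage. In these processes the liquid-solid interface can often be located, while the interior temperature cannot be measured. In the one-phase problem, the interface velocity gives the heat flux at the interface. In the two-phase problem, it gives only the *difference* of two fluxes. Heat that enters the interface from the liquid and leaves through the solid does not move it.

Feedback laws for the Stefan problem have been obtained from enthalpy arguments (Petrus et al., 2012) and from backstepping. For one phase, Koga et al. (2019) design an observer driven by the interface position and velocity, and Koga and Krstic (2026) treat tracking with second-order interface dynamics. Other estimators use a boundary temperature (Koga & Krstic, 2021; Petrus et al., 2023). For two phases, Koga and Krstic (2020) stabilize the interface by full-state feedback. Flatness-based designs prescribe the interface position and an interface gradient as two separate outputs (Ecklebe et al., 2022). Work on inverse Stefan problems recovers boundary data from the interface together with further data, such as the initial temperature (Gol'dman, 1997; Johansson et al., 2013).

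Sampled-data and event-triggered versions of the state feedback laws are given by Koga et al. (2021, 2023). Rathnayake and Diagne (2022) obtain an observer-based event-triggered controller for the one-phase problem from position and velocity measurements, and they name the two-phase problem as the next task. In these works, holding the input constant between updates produces an error that the stability analysis must absorb.

This paper shows that, with two phases, the updates supply the information that the interface measurement lacks. We work in one dimension, with known material constants and unknown analytic disturbances in both boundary fluxes.

- For piecewise analytic inputs, one event is necessary and sufficient for the interface to determine the temperature and both disturbances (Theorem 1). The event may be arbitrarily small and the record arbitrarily short.
- Under a priori bounds, the reconstruction following the event is Hölder stable with respect to $L_2$ errors in the position (Theorem 2).
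- For constant disturbances, exact position measurements, and the sign, size and energy conditions of Assumption 2, an observer-based event-triggered controller regulates the plant exponentially (Theorem 3). Without disturbances, the energy condition is that of the full-state design of Koga and Krstic (2020), with a known margin.

To the best of our knowledge, these are the first results that recover both phases, with unknown boundary fluxes, from the interface position alone.

Several ingredients are known. Analyticity of the interface goes back to Friedman (1976); see also Prüss et al. (2007). We derive the version needed here by the parameter trick of Angenent (1990). In linear inverse problems, Zhao et al. (2016) and Kian (2020) combine a switched input with time analyticity to separate the free response from the forced one. Castro and Zuazua (2005) study unique continuation for a single heat equation from a prescribed moving point. In our setting the switch moves the measurement curve itself, and the diffusivity jumps across that curve. The main new tool is an $L_1$ inequality between solutions along two different curves (Lemma 4). Its proof uses the device behind the inequality of Kato (1972).

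Section 2 sets up the model, and Section 3 proves the observability results. Section 4 presents the controller. Section 5 gives explicit examples, and Section 6 concludes.

*Notation:* $u[t]$ is the profile of $u$ at time $t$. The spatial $L_2$ and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a pair, $|d|=|d_1|+|d_2|$. The open complex disc with center $t$ and radius $R$ is $D(t,R)$, and holomorphic data are real on the real axis. Constants $C>0$ and $\theta\in(0,1]$ may change from line to line, and may always depend on the material constants and the length $L$.

## 2. Description of the Two-phase Stefan Problem

Let the liquid occupy $[0,s(t)]$ and the solid $[s(t),L]$. Their conductivities are $k_1,k_2$ and their diffusivities are $1/a_1,1/a_2$. Let $T_m$ be the melting temperature and $\gamma$ the latent heat per unit volume. In phase $i$, put $u=k_i(T-T_m)/\gamma$ and $a=a_i$. Let $a^*=\max\{a_1,a_2\}$. The model is

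$$a u_t=u_{xx}\quad (x\ne s(t)),\qquad u(s(t),t)=0,\tag{1}$$

$$-u_x(0,t)=q(t)+d_1(t),\qquad -u_x(L,t)=d_2(t),\tag{2}$$

$$\dot s(t)=u_x(s(t)^+,t)-u_x(s(t)^-,t).\tag{3}$$

The input $q$ is known, the disturbance $d=(d_1,d_2)$ is unknown, and only $s$ is measured. The model validity conditions are

$$u\ge0\ \text{ on }[0,s(t)],\qquad u\le 0\ \text{ on }[s(t),L],\qquad 0<s(t)<L.\tag{4}$$

The energy satisfies

$$E(t):=s(t)+\int_0^L au\,dx,\qquad \dot E=q+d_1-d_2.\tag{5}$$

Let $I=[t_0,t_1]$, and let $s\in H^1(I)$ be any curve with $0<s<L$. We will use the *linear problem along $s$*,

$$aw_t=w_{xx}+f,\quad w(s(t),t)=0,\quad -w_x(0,t)=\eta_1(t),\quad -w_x(L,t)=\eta_2(t),\tag{6}$$

where $f=0$ unless stated otherwise. We write

$$g_\pm(t)=w_x(s(t)^\pm,t),\qquad r=g_+-g_- .$$

Thus (1)–(3) is (6) with $\eta=(q+d_1,d_2)$ and $r=\dot s$.

Solutions belong to $C(I;H^1(0,L))$ and have finite norm

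$$\|w\|_I:=\max_{t\in I}\|w[t]\|_{H^1}+\|w_t\|_{L_2((0,L)\times I)}+\|w_{xx}\|_{L_2((0,L)\times I)},$$

with $w_{xx}$ taken on each side of the curve. On a noncompact interval, this is required on every compact subinterval. Since $w$ vanishes on the curve, $w\mathbf 1_{x<s}$ and $w\mathbf 1_{x>s}$ belong to $H^1(I;L_2(0,L))$, with derivatives $w_t\mathbf 1_{x<s}$ and $w_t\mathbf 1_{x>s}$. In particular,

$$\frac{d}{dt}\int_0^s a_1w\,dx=g_-+\eta_1,\qquad \frac{d}{dt}\int_s^L a_2w\,dx=-g_+-\eta_2.\tag{7}$$

To fix the domain, let $\ell_1=s$, $\ell_2=L-s$, $b_1=\eta_1$, $b_2=-\eta_2$, and for $y\in(0,1)$ set

$$V_1=\frac{w(\ell_1y,t)}{\ell_1}-b_1(1-y),\qquad V_2=\frac{w(L-\ell_2y,t)}{\ell_2}-b_2(1-y).$$

Then (6) becomes

$$\begin{aligned}&V_{i,t}=\frac{V_{i,yy}}{a_i\ell_i^2}+\frac{\dot\ell_i}{\ell_i}\big(yV_{i,y}-V_i-b_i\big)-\dot b_i(1-y),\\ &V_{i,y}(0,t)=V_i(1,t)=0,\qquad r=\sum_{i=1}^2\big(b_i-V_{i,y}(1,t)\big).\end{aligned}\tag{8}$$

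A source $f$ adds the term $f/(a_i\ell_i)$. Galerkin's method, with the multiplier $-V_{i,yy}$ and Gronwall's inequality, gives a unique solution for every $w[t_0]\in H^1$ vanishing at $s(t_0)$. It satisfies

$$\|w\|_I\le C\big(\|w[t_0]\|_{H^1}+\|\eta\|_{C^1(I)}+\|f\|_{L_2}\big),\qquad \|r\|_{H^{1/4}(I)}\le C\|w\|_I,\tag{9}$$

where $C$ depends on $|I|$, $\|\dot s\|_{L_2}$ and $\min\ell_i$. Fluxes with finitely many jumps are handled by restarting. The second bound is the parabolic trace theorem (Lions & Magenes, 1972, Chapter 4, Theorem 2.1) applied to $V_i+b_i(1-y)$, and it also holds across such jumps. We will combine it with the interpolation inequality

$$\|F\|_{H^1(I)}\le C\|F\|_{L_2(I)}^{1/5}\|F\|_{H^{5/4}(I)}^{4/5}.\tag{10}$$

**Lemma 1.** *For every $M\ge1$ there are $h_0,\beta\in(0,1)$ and $C$ with the following property. Suppose that $\ell_i(t_0)\ge1/M$, $\|u[t_0]\|_{H^1}\le M$ and $u(s(t_0),t_0)=0$. Suppose that $q+d_1$ and $d_2$ are holomorphic and bounded by $M$ in $D=D(t_0,1/M)$.*

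*(a) The problem (1)–(3) has a unique solution on $I=[t_0,t_0+2h_0]$. It satisfies $\|u\|_I+\|\dot s\|_{L_2(I)}\le C$ and $\ell_i\ge1/(2M)$.*

*(b) Let $w$ solve (6) along $s$, with $\eta$ bounded and holomorphic in $D$, and put $N=\|w[t_0]\|_{H^1}+\sup_D|\eta|$. For $0<h\le h_0$, the functions $s$ and $g_\pm$ extend holomorphically to $D(t_0+h,\beta h)$, where $|s|\le C$ and $|g_\pm|\le CN/h$.*

*Proof:* Take $t_0=0$ and let $m_i=1/(a_i\ell_i(0)^2)$. For complex $z$ with $|z-1|<2\beta$, consider on $[0,2h_0]$, with the given initial data,

$$\begin{aligned}V_{i,t}-m_iV_{i,yy}&=\Big(\frac{z}{a_i\ell_i^2}-m_i\Big)V_{i,yy}+\frac{\dot\ell_i}{\ell_i}\big(yV_{i,y}-V_i-b_i(zt)\big)-z\dot b_i(zt)(1-y),\\ \dot s&=z\sum_i\big(b_i(zt)-V_{i,y}(1,t)\big).\end{aligned}\tag{11}$$

Let $\mathcal X$ be the space of complex pairs $V$ satisfying the boundary conditions in (8), with norm $\max_t\|V\|_{H^1}+\|V_t\|_{L_2}+\|V_{yy}\|_{L_2}$. The solution operator of the left side is bounded from $H^1$ initial data and $L_2$ sources into $\mathcal X$, uniformly for $h_0\le1$. Choose $K=K(M)$ exceeding by at least one the norm of the solution with zero source.

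The inequality $|V_{i,y}(1)|^2\le2\|V_{i,y}\|\|V_{i,yy}\|$ gives

$$\|V_{i,y}(1,\cdot)\|_{L_2(0,2h_0)}\le Ch_0^{1/4}\|V\|_{\mathcal X}.$$

Define $s$ from $V$ by the second line of (11). On the ball $\|V\|_{\mathcal X}\le K$, both $\dot s\in L_2$ and $s-s(0)\in L_\infty$ have size and Lipschitz constant at most $Ch_0^{1/4}$. For small $h_0$, the right side of the first line therefore has $L_2$ norm and Lipschitz constant at most $C(\beta+h_0^{1/4})$.

Hence, for small $\beta$ and $h_0$, (11) defines a contraction of the ball. Its iterates are holomorphic in $z$ and converge uniformly, so the fixed point $(V^z,s^z)$ is holomorphic in $z$. Taking $z=1$ gives the solution in (a). Any two solutions starting from the same state lie in some ball, on which the map contracts over a short enough interval. This gives uniqueness.

For real $z$, uniqueness yields $(V^z,s^z)(h)=(V^1,s^1)(zh)$. Thus $(V^1,s^1)$ has a bounded holomorphic extension to $D(h,2\beta h)$ with values in $(H^1)^2\times\mathbb C$.

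Now apply the same contraction to $w$, with $s^z$ prescribed. This problem is linear in the data. Hence $\int_0^sw\,dx$ and $\int_s^Lw\,dx$ extend to the same disc with bound $CN$. Part (b) follows from (7) and Cauchy's estimate. ∎

**Lemma 2.** *Let $q+d_1\ge0$ and $d_2\ge0$ be constant on $[t_0,t_1]$, and let $u[t_0]\in H^1$ satisfy (4). Suppose that the affine function $E$ determined by (5) stays in $(0,L)$ on $[t_0,t_1]$. Then the solution exists on $[t_0,t_1]$ and satisfies (4). The quantities $\|u[t]\|_{H^1}$ and $1/\ell_i(t)$ are bounded in terms of $\|u[t_0]\|_{H^1}$, the fluxes and a lower bound for $\min\{E,L-E\}$. Moreover,*

$$Y:=\int_0^s(u_x+q+d_1)^2dx+\int_s^L(u_x+d_2)^2dx=\sum_i\ell_i\|V_{i,y}\|^2$$

*satisfies*

$$\dot Y\le-\sum_i\frac{2}{a_i\ell_i}\|V_{i,yy}\|^2+\dot s\,(b_1^2-b_2^2).\tag{12}$$

*Proof:* Test (1) with $\min\{u,0\}$ in the liquid and with $\max\{u,0\}$ in the solid. This shows that the signs in (4) persist, so $g_\pm\le0$.

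Integration by parts in (8) gives

$$\frac{d}{dt}\big(\ell_i\|V_{i,y}\|^2\big)=-\frac{2}{a_i\ell_i}\|V_{i,yy}\|^2-\dot\ell_i\Big(\big(V_{i,y}(1,t)-b_i\big)^2-b_i^2\Big).$$

Summing over $i$ and using $\dot s(g_+^2-g_-^2)=\dot s^2(g_++g_-)\le0$, we obtain (12). Hence $Y-s(b_1^2-b_2^2)$ does not increase, which bounds $\|u_x\|$. The signs also give

$$E\le\ell_1+a_1\ell_1^{3/2}\|u_x\|,\qquad L-E\le\ell_2+a_2\ell_2^{3/2}\|u_x\|.$$

These inequalities bound $\ell_1$ and $\ell_2$ from below. Lemma 1 then continues the solution up to $t_1$. ∎

For classical solutions of this problem, see Cannon and Primicerio (1971).

## 3. Observability from the Interface Position

The sign conditions in (4) are not needed in this section.

**Definition 1.** An input $q$ on an open interval is *piecewise analytic* if it is real analytic outside a finite set and, at each point $t_*$ of that set, agrees on the left and on the right with functions $q_-$ and $q_+$ that are analytic in a full neighborhood of $t_*$. The time $t_*$ is an *event* if $q_+\not\equiv q_-$.

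Every change of a held input is an event. It remains an event if the held signal first passes through a nonzero proper rational transfer function.

Our argument compares the plant with a *virtual* plant in which $q_-$ is kept after $t_*$. If two temperatures produce the same interface, their difference has no flux jump along it. By analyticity, the virtual difference has no flux jump along the virtual interface either. The event separates the two interfaces, and we will show that the difference must vanish between them.

We begin with the classical series for the non-characteristic Cauchy problem (see Hill, 1967; compare Dunbar et al., 2003).

**Lemma 3.** *Let $s$ and $g$ be bounded and holomorphic in $D(t_*,2R)$, with $|s|\le M$. Then*

$$(S_ig)(x,t)=\sum_{n\ge0}\frac{a_i^n}{(2n+1)!}\,\partial_t^n\Big(g(t)\big(x-s(t)\big)^{2n+1}\Big)\tag{13}$$

*is holomorphic in $\mathbb C\times D(t_*,2R)$ and solves $a_iw_t=w_{xx}$, with $w=0$ and $w_x=g$ at $x=s(t)$. For $0\le x\le L$ and $|t-t_*|\le R$,*

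$$|S_ig|+|\partial_xS_ig|\le C(M,R)\sup|g|.$$

*If $w$ solves (6) along $s$ on $[t_*-R,t_*+R]$ and $g_\pm$ have bounded holomorphic extensions to the disc, then $w=S_1g_-$ for $x<s$ and $w=S_2g_+$ for $x>s$.*

*Proof:* For $|t-t_*|\le R$, Cauchy's estimate bounds the $n$th term by

$$\frac{a_i^n\,n!}{(2n+1)!\,R^n}(|x|+M)^{2n+1}\sup|g|.$$

The same estimate with a smaller radius applies elsewhere in the disc. This proves convergence and the bounds. The equation follows by termwise differentiation. For $n\ge1$, the $n$th term contains the factor $(x-s)^{n+1}$, so it does not contribute to the Cauchy data.

The difference $w-S_1g_-$ has zero Cauchy data on the curve. Its extension by zero to $x>s$ is a distributional solution of the heat equation for $x>0$. It is therefore analytic in $x$, and so it vanishes. The solid side is identical. ∎

**Lemma 4.** *Let $w$ and $\bar w$ solve (6) on $[t_*,t_1]$ along curves $s$ and $\bar s$, with the same $\eta$ and with flux jumps $r$ and $\bar r$. Suppose that $s(t_*)=\bar s(t_*)$ and $w[t_*]=\bar w[t_*]$. Let $G(t)$ be the interval between $s(t)$ and $\bar s(t)$. Then*

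$$\min\{a_1,a_2\}\int_{G(t)}|\bar w(x,t)|\,dx\le\int_{t_*}^t\big(|r|+|\bar r|\big)\,dt'.\tag{14}$$

*Proof:* We compare the two solutions phase by phase. Set

$$A=w\mathbf 1_{x<s}-\bar w\mathbf 1_{x<\bar s},\qquad B=w\mathbf 1_{x>s}-\bar w\mathbf 1_{x>\bar s}.$$

For almost every $t$, these functions are continuous in $x$ and of class $H^2$ on each subinterval cut out by $s$ and $\bar s$. On those subintervals, $a_1A_t=A_{xx}$ and $a_2B_t=B_{xx}$. Both $A_x$ and $B_x$ vanish at $x=0$ and $x=L$.

For $F\in H^2(x_1,x_2)$, with $\operatorname{sgn}0=0$ and one-sided derivatives,

$$\int_{x_1}^{x_2}\operatorname{sgn}(F)F''\,dx\le|F|'(x_2^-)-|F|'(x_1^+).\tag{15}$$

To see this, integrate over each component of $\{F\ne0\}$. Endpoints lying in $(x_1,x_2)$ are zeros of $F$ and contribute nonpositive terms. If $x_i$ is not an endpoint of a component, then it is a limit of zeros, so $F(x_i)=F'(x_i)=0$.

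Write $[\,\cdot\,]_p$ for the right value minus the left value at $p$. Summing (15) over the subintervals gives

$$\frac{d}{dt}\int_0^L\big(a_1|A|+a_2|B|\big)dx\le-\sum_{p\in\{s,\bar s\}}\Big(\big[|A|_x\big]_p+\big[|B|_x\big]_p\Big),\tag{16}$$

where the sum has one term if $s=\bar s$.

At each such $p$, at least one of $A$ and $B$ vanishes. Indeed,

$$A(s)=-\bar w(s)\mathbf 1_{s<\bar s},\qquad B(s)=-\bar w(s)\mathbf 1_{s>\bar s},$$

and the same reasoning applies at $\bar s$. Suppose that $A(p)=0$; the other case is symmetric. Then

$$\big[|A|_x\big]_p=|A_x(p^+)|+|A_x(p^-)|\ge\big|[A_x]_p\big|.$$

Whatever the value of $B(p)$, we have $[|B|_x]_p\ge-|[B_x]_p|$. The contribution of $p$ to the right side of (16) is thus at most

$$\big|[B_x]_p\big|-\big|[A_x]_p\big|\le\big|[(A+B)_x]_p\big|.$$

Since $A+B=w-\bar w$, these contributions sum to at most $|r|+|\bar r|$. Integrate from $t_*$, where $A=B=0$. On $G(t)$, either $A=-\bar w$ or $B=-\bar w$, and (14) follows. ∎

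**Lemma 5.** *Let $(u,s)$ and $(\bar u,\bar s)$ solve (1)–(3) on $[t_*,t_*+R]$ from the same state and with the same $d$. Suppose that their $H^1$ norms are at most $M$, and that their inputs differ by a $C^1$ function $J$ with no zero in $(t_*,t_*+R]$. Then $\delta:=\max|s-\bar s|$ has a positive lower bound depending only on $M$, $R$ and $J$.*

*Proof:* By symmetry, assume that $J=q-\bar q>0$ for $t>t_*$. Let $\zeta$ solve

$$a_1\zeta_t=\zeta_{xx}\ \text{ on }(0,L),\qquad-\zeta_x(0,t)=J(t),\qquad\zeta(L,t)=0,\qquad\zeta[t_*]=0.$$

The maximum principle and Hopf's lemma give $\zeta\ge0$ and

$$H:=\int_{t_*}^{t_*+R}J\,dt-a_1\int_0^L\zeta(x,t_*+R)\,dx=-\int_{t_*}^{t_*+R}\zeta_x(L,t)\,dt>0.$$

Each temperature vanishes on its own interface. Hence $|u|+|\bar u|\le2M\sqrt\delta$ between the interfaces. The maximum principle then gives

$$u-\bar u\le\zeta+2M\sqrt\delta\ \text{ for }x<\min\{s,\bar s\},\qquad u-\bar u\le2M\sqrt\delta\ \text{ for }x>\max\{s,\bar s\}.$$

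Using (5) at time $t_*+R$, we obtain

$$\int_{t_*}^{t_*+R}J\,dt=E-\bar E\le\delta+a_1\int_0^L\zeta\,dx+2a^*LM\sqrt\delta.$$

Therefore $H\le\delta+2a^*LM\sqrt\delta$. ∎

The quantitative results use the following bounds around an event $t_*$. Here $M\ge1$, $\tau>0$ and $I_*=[t_*-\tau,t_*+\tau]$.

**Assumption 1.** On $I_*$, the input equals $q_-$ before $t_*$ and $q_+$ after $t_*$. The functions $q_\pm,d_1,d_2$ are holomorphic and bounded by $M$ in $D(t_*,2\tau)$, and $J=q_+-q_-$ has no zero in $(t_*,t_*+\tau]$. The solution satisfies $\|u[t]\|_{H^1}\le M$ and $1/M\le s(t)\le L-1/M$ on $I_*$.

Applying Lemma 1(a) on consecutive intervals, and then (9), we see that Assumption 1 implies

$$\|u\|_{I_*}+\|s\|_{H^{5/4}(I_*)}\le C(M,\tau).\tag{17}$$

**Lemma 6.** *Under Assumption 1, there are $R\in(0,\tau)$, $C$ and $\theta$, depending only on $M,\tau,J$, with the following property. Let $w$ solve (6) along $s$ on $I_*$, with $\eta$ bounded and holomorphic in $D(t_*,2\tau)$. Put $N=\|w[t_*-\tau]\|_{H^1}+\sup|\eta|$. Then*

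$$\max_{t_*-R\le t\le t_*+\tau}\|w[t]\|_{H^1}+\max_{I_*}|\eta|\le C\,\|r\|_{L_1(I_*)}^{\theta}N^{1-\theta}.\tag{18}$$

*Proof:* We use a standard estimate. Let $F$ be holomorphic in a disc with $|F|\le C$. Let $D'$ be a smaller concentric disc, and let $I_0\subset D'$ be a real interval whose length is bounded below. Then

$$\sup_{D'}|F|\le C\|F\|_{L_1(I_0)}^{\theta}.\tag{19}$$

Indeed, Cauchy's bound on $F'$ gives $\sup_{I_0}|F|\le C\|F\|_{L_1(I_0)}^{1/2}$. The two-constants theorem in the disc slit along $I_0$ then gives (19) (Ransford, 1995, Section 4.3).

By linearity, take $N=1$. Put $\varepsilon=\|r\|_{L_1(I_*)}$. By (9) and (17), $\|w\|_{I_*}\le C$ and $\varepsilon\le C$.

*Step 1: the virtual plant.* Take $h_0,\beta$ from Lemma 1, with $2M+1/\tau$ in place of $M$. Let $h=\min\{h_0,\tau\}$ and $R=\beta h/4$. Start from the actual state at $t_*-h$, and let $(\bar u,\bar s)$ be the solution on $[t_*-h,t_*+h]$ with input $q_-$ and disturbance $d$. Let $\bar w$ solve (6) along $\bar s$, with fluxes $\eta$ and initial value $w[t_*-h]$.

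By uniqueness, the barred and unbarred functions agree up to $t_*$. By Lemma 1, $\bar s$ and $\bar g_\pm$ are holomorphic and bounded by $C$ in $D(t_*,4R)$. Since $\bar r=r$ on $(t_*-R,t_*)$, (19) gives

$$\sup_{D(t_*,2R)}|\bar r|\le C\varepsilon^\theta.\tag{20}$$

*Step 2: smallness between the interfaces.* Lemma 4 and (20) yield

$$\int_{G(t)}|\bar w|\,dx\le C\varepsilon^\theta,\qquad t_*\le t\le t_*+R.\tag{21}$$

The function $s-\bar s$ is bounded in $H^1$, and hence in $C^{1/2}$. By Lemma 5, there is an interval $I_0\subset[t_*,t_*+R]$ on which $|s-\bar s|\ge\delta_0$. Both $|I_0|$ and $\delta_0$ have positive lower bounds depending only on $M,\tau,J$.

*Step 3: smallness of both fluxes.* On $I_0$, the interval $G(t)$ lies on one fixed side of $\bar s(t)$. Let $\bar g\in\{\bar g_+,\bar g_-\}$ be the trace from that side. On that side, Taylor's formula gives

$$|\bar w(x,t)-\bar g(t)(x-\bar s)|\le|x-\bar s|^{3/2}\|\bar w_{xx}[t]\|.$$

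Integrate over the part of $G(t)$ within distance $\delta\le\delta_0$ of $\bar s$, and then over $I_0$. By (21) and (9),

$$\|\bar g\|_{L_1(I_0)}\le C\big(\varepsilon^\theta\delta^{-2}+\delta^{1/2}\big).$$

Choose $\delta=\min\{\delta_0,\varepsilon^{2\theta/5}\}$, or let $\delta\to0$ if $\varepsilon=0$. Then (19) bounds $\bar g$ in $D(t_*,2R)$, and (20) bounds the other trace. With a smaller $\theta$,

$$\sup_{D(t_*,2R)}\big(|\bar g_+|+|\bar g_-|\big)\le C\varepsilon^\theta.$$

*Step 4: the temperature and the boundary fluxes.* Lemma 3 gives $|\bar w|+|\bar w_x|\le C\varepsilon^\theta$ on $[0,L]\times[t_*-R,t_*+R]$. This bounds $w$ on $[t_*-R,t_*]$. Evaluating $\bar w_x$ at $x=0$ and $x=L$ also bounds $\eta$ on $[t_*-R,t_*+R]$. Apply (19) in $D(t_*,2\tau)$ with $D'=D(t_*,3\tau/2)$. With Cauchy's estimate, this gives $\|\eta\|_{C^1(I_*)}\le C\varepsilon^\theta$. Finally, (9) on $[t_*,t_*+\tau]$ completes the proof. ∎

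### 3.1. One Event Is Necessary and Sufficient

**Theorem 1.** *Let $(u,s)$ solve (1)–(3) on an open interval $I$, with $q$ piecewise analytic and $d$ real analytic on $I$.*

*(i) Suppose that $I$ contains an event. Then every solution $(\tilde u,s)$ on $I$ with the same input, the same interface and a real-analytic disturbance $\tilde d$ satisfies $\tilde u=u$ and $\tilde d=d$ on all of $I$.*

*(ii) Suppose that $I$ contains no event. Then there is an infinite-dimensional linear space of pairs $(w,\eta)$, with $\eta$ real analytic, such that $(u+w,s)$ is a solution with input $q$ and disturbance $d+\eta$.*

*Proof:* By Lemma 1, the interface is real analytic on every open interval without events. So are the traces $g_\pm$ of any solution of (6) with analytic fluxes.

(i) The difference $w=u-\tilde u$ solves (6) with $\eta=d-\tilde d$ and $r=\dot s-\dot s=0$. Let $t_*$ be the first event. The zeros of $q_+-q_-$ are isolated, so the hypotheses of Lemma 6 hold for small $\tau$ and large $M$. Hence $w$ and $\eta$ vanish for $t$ near $t_*$.

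Analyticity gives $\eta=0$ on $I$, and (9) gives $w=0$ after $t_*$. Before $t_*$, the traces $g_\pm$ are analytic and vanish near $t_*$, so they vanish identically. Lemma 3 then gives $w=0$ before $t_*$.

(ii) Take any real-analytic function $g$ on $I$. Put $w=S_1g$ for $x<s$ and $w=S_2g$ for $x>s$. By Lemma 3, $w$ solves (6) with $r=0$ and with real-analytic fluxes $\eta$. The linear map $g\mapsto(w,\eta)$ is injective. ∎

**Remark 1.** The validity conditions do not remove the ambiguity in (ii). On any compact time interval where $u/(s-x)$ has a positive lower bound, small multiples of $w$ preserve (4).

Analyticity of $d$ cannot be replaced by smoothness in (i). Take $g$ of Gevrey order between $1$ and $2$, with compact support in an interval without events. By Leibniz's rule, (13) still converges with all its derivatives, and it produces a smooth disturbance that leaves the interface unchanged.

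### 3.2. Hölder Stability

**Theorem 2.** *Let $(u,s)$ and $(\tilde u,\tilde s)$ be solutions with the same input and with disturbances $d$ and $\tilde d$. Suppose that both satisfy Assumption 1. Then*

$$\max_{t_*\le t\le t_*+\tau}\|u[t]-\tilde u[t]\|_\infty+\max_{I_*}|d-\tilde d|\le C\,\|s-\tilde s\|_{L_2(I_*)}^{\theta},\tag{22}$$

*where $C$ and $\theta$ depend only on $M,\tau,J$.*

*Proof:* The left side is bounded, so we may assume that $\varepsilon=\|s-\tilde s\|_{L_2(I_*)}$ is small. By (10) and (17), $\|s-\tilde s\|_{H^1(I_*)}\le C\varepsilon^{1/5}$.

Choose $\chi\in C_c^\infty(0,L)$ equal to one near $[1/M,L-1/M]$, and put

$$\Psi(x,t)=x+\big(\tilde s(t)-s(t)\big)\chi(x),\qquad v(x,t)=\tilde u(\Psi(x,t),t).$$

For small $\varepsilon$, $\Psi(\cdot,t)$ is a diffeomorphism of $[0,L]$. It maps $s$ to $\tilde s$, and $\Psi_x=1$ near $0$, $s$ and $L$. Therefore $v$ solves (6) along $s$, with fluxes $(q+\tilde d_1,\tilde d_2)$, flux jump $\dot{\tilde s}$ and source

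$$f=(1-\Psi_x^2)\,\tilde u_{xx}\circ\Psi+(a\Psi_t-\Psi_{xx})\,\tilde u_x\circ\Psi.$$

By (17), $\|f\|_{L_2}\le C\varepsilon^{1/5}$. Let $v^0$ solve (6) along $s$ with source $f$ and zero initial and boundary data. By (9), both $\|v^0\|_{I_*}$ and the $L_2$ norm of its flux jump are at most $C\varepsilon^{1/5}$.

The function $w=u-v+v^0$ solves (6) without a source. It has $\eta=d-\tilde d$, $N\le C$ and $\|r\|_{L_1}\le C\varepsilon^{1/5}$. Lemma 6 bounds $w$ and $\eta$ by $C\varepsilon^\theta$. Since $|v-\tilde u|\le C|s-\tilde s|^{1/2}$, we obtain (22). ∎

**Remark 2.** Finitely many noisy samples suffice for an approximate reconstruction. Suppose that two trajectories as in Theorem 2 both fit position samples of spacing $h$ on $I_*$ to accuracy $\varepsilon$. By (17), $\|s-\tilde s\|_{L_2}\le C(\varepsilon+h)$. The error in (22) is then at most $C(\varepsilon+h)^\theta$.

## 4. Observer-based Event-triggered Boundary Control

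In this section $d$ is constant and unknown, and $s$ is measured exactly. For a setpoint $s_r\in(0,L)$, the equilibrium temperature, input and energy are

$$u_r(x)=d_2(s_r-x),\qquad\Delta=d_2-d_1,\qquad E_r=\Phi(s_r),$$

where

$$\Phi(s)=s+\frac{d_2}{2}\big(a_1s^2-a_2(L-s)^2\big).$$

Let $X=E_r-E$, so that $\dot X=\Delta-q$. We emulate the law $q=\Delta+cX$. For $d=0$, this is the state feedback of Koga and Krstic (2020). Neither $\Delta$ nor $X$ is measured.

Let $\mathcal H$ be the Hilbert space of pairs $p=(w_0,\eta)\in H^1(0,L)\times\mathbb R^2$ with $w_0(s(0))=0$, normed by $\|p\|^2=\|w_0'\|^2+\eta_1^2+\eta_2^2$.

**Assumption 2.** The initial state satisfies (4), and $0\le d_1\le d_2$. For a known $M\ge1$, the unknown $p_0=(u[0],d)$ and the energies satisfy

$$\|p_0\|\le M,\qquad\frac1M\le E(0)\le E_r-\frac1M,\qquad E_r<L.$$

There is no upper limit on $M$. For $d=0$, every valid $H^1$ state with $0<E(0)<s_r<L$ satisfies Assumption 2 for some $M$.

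Once the interface has been recorded, estimation is a linear problem. For $p=(w_0,\eta)$, let $w^p$ solve (6) along the recorded curve with these data, and write $\eta^p=\eta$. Let $v$ solve (6) along the same curve, with zero initial value and fluxes $(q,0)$. Then $u=v+w^{p_0}$. Define

$$(\mathcal Op)(t)=(\eta_1-\eta_2)t-\Big[\int_0^Law^p\,dx\Big]_0^t,\qquad y(t)=s(t)-s(0)+\int_0^Lav\,dx-\int_0^tq\,dt'.$$

By (5), $y=\mathcal Op_0$. By (7), the derivative of $\mathcal Op$ is the flux jump of $w^p$. Neither $y$ nor $\mathcal O$ requires a velocity measurement.

Let $\mathcal O_t:\mathcal H\to L_2(0,t)$ be the corresponding bounded operator. For $\kappa>0$, the observer is the Tikhonov least-squares estimate

$$\hat p=(\mathcal O_t^*\mathcal O_t+\kappa)^{-1}\mathcal O_t^*y,\qquad\hat u[t]=v[t]+w^{\hat p}[t],\qquad\hat d(t)=\eta^{\hat p}.\tag{23}$$

With $P=\kappa(\mathcal O_t^*\mathcal O_t+\kappa)^{-1}$, we have $p_0-\hat p=Pp_0$. Hence

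$$\|u[t]-\hat u[t]\|_\infty+|d-\hat d(t)|\le\Gamma_t(\kappa):=\sup_{\|p\|\le M}\big(\|w^{Pp}[t]\|_\infty+|\eta^{Pp}|\big).\tag{24}$$

The bound $\Gamma_t(\kappa)$ is determined by the record, so it is available to the controller. The trigger below is checked periodically, as in Heemels et al. (2013).

**Definition 2.** Choose $c>0$ and $\sigma\in(0,1)$, and put $\nu=(1-\sigma)c$. Choose $\lambda>\nu$ and $0<\tau\le\min\{1/(2c),1/(4M^2)\}$. Set

$$\rho(t)=\frac{\nu\,e^{-\lambda t}}{2(1+c)M},\qquad\Lambda=1+a^*L(1+L).$$

The strategy has three components.

1. *The observer.* For $t\ge2\tau$, use (23) with the largest $\kappa=\kappa(t)\in\{1,\frac12,\frac14,\dots\}$ for which $\Gamma_t(\kappa)\le\rho(t)/\Lambda$. Compute $\hat X$ and $\hat\Delta$ by replacing $(u,d)$ with $(\hat u,\hat d)$, and put
$$\underline X=\max\{\hat X-\rho,0\},\qquad\underline\Delta=\max\{\hat\Delta-\rho,0\},\qquad Q=\underline\Delta+c\underline X.$$

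2. *The event-trigger.* Let $t_0=0$, $t_1=\tau$ and $t_2=2\tau$. For $j\ge2$, with $\min\emptyset=\infty$,
$$t_{j+1}=\min\big\{t\in\tau\mathbb N:\ t>t_j,\ |Q(t)-Q(t_j)|>\sigma c\,\underline X(t)\big\}.$$

3. *The control action.* On $[t_j,t_{j+1})$, apply $q=q_j$, where $q_0=0$, $q_1=1$ and $q_j=Q(t_j)$ for $j\ge2$.

By construction, $q\ge0$ and $t_{j+1}-t_j\ge\tau$, so Zeno behavior cannot occur. The event at $t_1$ guarantees that $\kappa(t)$ exists, as we show next.

**Lemma 7.** *Under Assumption 2, the solution exists on $[0,2\tau]$. It satisfies (4) and $1/(2M)\le E\le E_r-1/(2M)$ there. For any piecewise constant continuation of the input, and any $t\ge2\tau$ up to which the solution exists,*

$$\Gamma_t(\kappa)\le C\kappa^\theta,\qquad0<\kappa\le1,$$

*where $C$ and $\theta$ depend only on $M$ and $\tau$. Consequently, $\kappa(t)$ exists and $\kappa(t)\ge\rho(t)^{1/\theta}/C$.*

*Proof:* On $[0,2\tau]$ we have $|\dot E|=|q-\Delta|\le M$, and $2\tau M\le1/(2M)$. This gives the bounds on $E$. Lemma 2 gives existence and (4). It also shows that Assumption 1 holds with $t_*=\tau$, $J=1$ and a bound depending only on $M$.

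Let $\|p\|\le M$, $w=w^{Pp}$ and $\eta=\eta^{Pp}$. The spectral theorem gives $\|P\|\le1$ and $\|\mathcal O_tP\|\le\sqrt\kappa$. Thus $F=\mathcal OPp$ satisfies $\|F\|_{L_2(0,2\tau)}\le M\sqrt\kappa$. Since $\dot F=r$, (9) bounds $F$ in $H^{5/4}(0,2\tau)$. By (10), $\|r\|_{L_2(0,2\tau)}\le C\kappa^{1/10}$. Lemma 6 now yields

$$\|w[\tau]\|_\infty+|\eta|\le C\kappa^\theta.$$

For later times, compare $\pm w$ with $\|w[\tau]\|_\infty+|\eta_1|(L-x)$ in the liquid and with $\|w[\tau]\|_\infty+|\eta_2|x$ in the solid. The maximum principle gives $\|w[t]\|_\infty\le\|w[\tau]\|_\infty+L|\eta|$, uniformly in $t$. This proves the bound on $\Gamma_t$.

Finally, either $\kappa(t)=1$ or $C(2\kappa(t))^\theta>\rho(t)/\Lambda$. Since $\rho\le1$, the last claim follows. ∎

### 4.1. Exponential Convergence

**Theorem 3.** *Let $d$ be constant, let Assumption 2 hold, and apply the strategy of Definition 2. Then the closed-loop system has a unique solution on $[0,\infty)$. It satisfies (4) and $E(t)<E_r$. The observer satisfies*

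$$\|u[t]-\hat u[t]\|_\infty+|d-\hat d(t)|\le e^{-\lambda t},\qquad t\ge2\tau.\tag{25}$$

*For every $\mu<\min\{\nu,\,1/(2a^*L^2)\}$, there is $C$ such that*

$$\|u[t]-u_r\|_{H^1}+|s(t)-s_r|\le Ce^{-\mu t},\qquad t\ge0.\tag{26}$$

*Proof:* Write $X_k=X(k\tau)$, $\rho_k=\rho(k\tau)$ and $X^*=E_r-1/(2M)$. Assumption 2 gives $X^*\ge1/M$. We show by induction on $k\ge2$ that the solution exists on $[0,k\tau]$, satisfies (4), and has $0<X\le X^*$. Lemma 7 gives the case $k=2$.

Suppose the claim holds for $k$. At time $k\tau$, (24) and the choice of $\Lambda$ give $|X-\hat X|\le\rho_k$ and $|\Delta-\hat\Delta|\le\rho_k$. Since $X_k>0$ and $\Delta\ge0$,

$$X_k-2\rho_k\le\underline X\le X_k,\qquad\Delta-2\rho_k\le\underline\Delta\le\Delta.$$

Whether or not the trigger fires, the input on $[k\tau,(k+1)\tau)$ satisfies $|q-Q(k\tau)|\le\sigma c\underline X(k\tau)$. Therefore

$$\nu X_k-2(1+c)\rho_k\le q-\Delta\le(1+\sigma)cX_k.\tag{27}$$

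The value $X_{k+1}=X_k-\tau(q-\Delta)$ prescribed by (5) thus obeys

$$0<\big(1-(1+\sigma)c\tau\big)X_k\le X_{k+1}\le(1-\nu\tau)X_k+\frac{\nu\tau}{M}e^{-\lambda k\tau}\le X^*.\tag{28}$$

The energy is affine during this period, so it stays in $[1/(2M),E_r)\subset(0,L)$. Lemma 2 extends the solution to $(k+1)\tau$ and completes the induction. Estimate (25) follows from (24) and the choice of $\kappa(t)$.

Since $\lambda>\nu$, (28) and (27) give

$$X(t)+|q(t)-\Delta|\le Ce^{-\nu t}.\tag{29}$$

We now use (12). We have $b_1+b_2=q-\Delta$, and both $\|V_{i,y}\|$ and $|V_{i,y}(1,t)|$ are at most $\|V_{i,yy}\|$. Hence

$$|b_1^2-b_2^2|\le C|q-\Delta|,\qquad|\dot s|\le|q-\Delta|+\sum_i\|V_{i,yy}\|.$$

By Young's inequality, between updates,

$$\dot Y\le-\frac{Y}{a^*L^2}+C|q-\Delta|^2.$$

At an update, $\sqrt Y$ increases by at most $\sqrt L\,|q_{j+1}-q_j|$. With $Y_k=Y((k\tau)^+)$, (29) therefore gives

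$$\sqrt{Y_{k+1}}\le e^{-\tau/(2a^*L^2)}\sqrt{Y_k}+Ce^{-\nu k\tau}.$$

It follows that $\sqrt{Y(t)}\le Ce^{-\mu t}$. By (29) again, $\|u_x[t]+d_2\|\le Ce^{-\mu t}$.

The function $u-d_2(s-x)$ vanishes at $x=s$, so its $H^1$ norm obeys the same bound. In particular, $|E-\Phi(s)|\le Ce^{-\mu t}$. Since $\Phi'\ge1$ on $[0,L]$,

$$|s-s_r|\le|\Phi(s)-\Phi(s_r)|\le|\Phi(s)-E|+X\le Ce^{-\mu t}.$$

This proves (26). ∎

**Remark 3.** *(Selection of the parameters)* The gain $c$, the threshold $\sigma$ and the observer rate $\lambda>\nu$ are free. The design does not use the values of $C$ and $\theta$ in Lemma 7, and it needs no initial temperature estimate. For any fixed $t\ge2\tau$, letting $\kappa\to0$ in (23) recovers $u[t]$ and $d$ exactly.

## 5. Examples and Discussion

Two exact families of solutions show what is lost without an event.

**Example 1.** Let $q\ge0$ be constant. For every $g\ge q$, the functions

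$$u=g(s_0-x),\qquad s\equiv s_0,\qquad d=(g-q,\,g)$$

form a valid steady state. All these states have the same input and the same measurement. Thus no observer can recover the temperature for all of them, even asymptotically. This holds at every $s_0\in(0,L)$. By Theorem 1, one step in $q$, of any nonzero size, distinguishes them all.

**Example 2.** The ambiguity can persist when $d=0$ is known and the continuous-time law $q=c(s_r-E)$ is applied. Suppose that

$$\frac{\sqrt{a_1}\,s_r}{\sqrt{a_2}\,(L-s_r)}=\frac mn,\qquad m<n\ \text{ odd positive integers}.$$

Let $\omega=\pi/\big(2\sqrt{a_2}(L-s_r)\big)$ and $\phi_\omega(x)=a^{-1/2}\sin\big(\omega\sqrt a\,(s_r-x)\big)$. For $K>0$ and $|\xi|\le1/n$, put

$$s\equiv s_r,\qquad u=K\big(e^{-\omega^2t}\phi_\omega+\xi e^{-n^2\omega^2t}\phi_{n\omega}\big).$$

Both modes are $C^1$ across $s_r$ and have zero flux at $L$. The second also has zero flux at $0$. Hence (1)–(3) hold with

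$$q(t)=K\omega\cos\Big(\frac{m\pi}{2n}\Big)e^{-\omega^2t}>0.$$

The inequality $|\sin n\vartheta|\le n|\sin\vartheta|$ gives (4). Since $E\to s_r$, integrating (5) gives $q=\omega^2(s_r-E)$. For small $K$, we also have $E(0)>0$.

These are therefore admissible closed-loop trajectories with gain $c=\omega^2$. They have different temperatures, but the same input, energy and interface for all time.

Now implement the same law with a Zero-Order-Hold, with first update at $t_1<1/c$. Every member of the family receives the same input, and $q_1=(1-ct_1)q_0\ne q_0$. By Theorem 1, different values of $\xi$ produce different interface records on every interval around $t_1$. The sampled implementation thus separates states that the continuous-time law leaves indistinguishable.

The results have three limitations. The constants in (22) are not computed, and the exponent may be small. Theorem 2 covers measurement errors in the reconstruction, but Theorem 3 assumes exact measurements. The material constants are known throughout.

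## 6. Conclusion

For the one-dimensional two-phase Stefan problem with piecewise analytic input and unknown analytic flux disturbances, we have shown that the interface determines the temperature and the disturbances exactly when the record contains an event. Under a priori bounds, the reconstruction following the event is Hölder stable. For constant disturbances satisfying Assumption 2, this leads to an observer-based event-triggered controller that uses only the interface position, preserves model validity and converges exponentially. We leave open the best stability exponent, the identification of the material constants from the same record, and the extension to several space dimensions.

## References

Angenent, S. B. (1990). Nonlinear analytic semiflows. *Proceedings of the Royal Society of Edinburgh A, 115*, 91–107.

Cannon, J. R., & Primicerio, M. (1971). A two phase Stefan problem with flux boundary conditions. *Annali di Matematica Pura ed Applicata, 88*, 193–205.

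Castro, C., & Zuazua, E. (2005). Unique continuation and control for the heat equation from an oscillating lower dimensional manifold. *SIAM Journal on Control and Optimization, 43*, 1400–1434.

Dunbar, W. B., Petit, N., Rouchon, P., & Martin, P. (2003). Motion planning for a nonlinear Stefan problem. *ESAIM: Control, Optimisation and Calculus of Variations, 9*, 275–296.

Ecklebe, S., Woittennek, F., Frank-Rotsch, C., Dropka, N., & Winkler, J. (2022). Toward model-based control of the vertical gradient freeze crystal growth process. *IEEE Transactions on Control Systems Technology, 30*, 384–391.

Friedman, A. (1976). Analyticity of the free boundary for the Stefan problem. *Archive for Rational Mechanics and Analysis, 61*, 97–125.

Gol'dman, N. L. (1997). *Inverse Stefan problems*. Kluwer.

Heemels, W. P. M. H., Donkers, M. C. F., & Teel, A. R. (2013). Periodic event-triggered control for linear systems. *IEEE Transactions on Automatic Control, 58*, 847–861.

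Hill, C. D. (1967). Parabolic equations in one space variable and the non-characteristic Cauchy problem. *Communications on Pure and Applied Mathematics, 20*, 619–633.

Johansson, B. T., Lesnic, D., & Reeve, T. (2013). A meshless regularization method for a two-dimensional two-phase linear inverse Stefan problem. *Advances in Applied Mathematics and Mechanics, 5*, 825–845.

Kato, T. (1972). Schrödinger operators with singular potentials. *Israel Journal of Mathematics, 13*, 135–148.

Kian, Y. (2020). *Simultaneous determination of coefficients, internal sources and an obstacle of a diffusion equation from a single measurement*. arXiv:2007.08947.

Koga, S., Demir, C., & Krstic, M. (2023). Event-triggered safe stabilizing boundary control for the Stefan PDE system with actuator dynamics. *American Control Conference*, 1794–1799.

Koga, S., Diagne, M., & Krstic, M. (2019). Control and state estimation of the one-phase Stefan problem via backstepping design. *IEEE Transactions on Automatic Control, 64*, 510–525.

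Koga, S., Karafyllis, I., & Krstic, M. (2021). Towards implementation of PDE control for Stefan system: Input-to-state stability and sampled-data design. *Automatica, 127*, 109538.

Koga, S., & Krstic, M. (2020). Single-boundary control of the two-phase Stefan system. *Systems & Control Letters, 135*, 104573.

Koga, S., & Krstic, M. (2021). *State estimation of the Stefan PDE: A tutorial on design and applications to polar ice and batteries*. arXiv:2111.11617.

Koga, S., & Krstic, M. (2026). *Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics*. arXiv:2605.25084.

Lions, J.-L., & Magenes, E. (1972). *Non-homogeneous boundary value problems and applications* (Vol. II). Springer.

Petrus, B., Bentsman, J., & Thomas, B. G. (2012). Enthalpy-based feedback control algorithms for the Stefan problem. *IEEE Conference on Decision and Control*, 7037–7042.

Petrus, B., Chen, Z., El-Kebir, H., Bentsman, J., & Thomas, B. G. (2023). Solid boundary output feedback control of the Stefan problem: The enthalpy approach. *IEEE Transactions on Automatic Control, 68*, 3485–3500.

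Prüss, J., Saal, J., & Simonett, G. (2007). Existence of analytic solutions for the classical Stefan problem. *Mathematische Annalen, 338*, 703–755.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

Rathnayake, B., & Diagne, M. (2022). *Observer-based event-triggered boundary control of the one-phase Stefan problem*. arXiv:2210.00412.

Zhao, Z.-X., Banda, M. K., & Guo, B.-Z. (2016). *Simultaneous identification of coefficient and initial state for one-dimensional heat equation from boundary control and measurement*. arXiv:1605.04673.
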